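# Packing and covering with integral flows: one rounding and a sequence of cycles

Claude

*Autonomous unpublished manuscript*

**Key words:** Network flows, packing and covering, integer decomposition, strongly polynomial algorithm

## Abstract

A short proof is given of the theorem of Bixby, Marcotte and Trotter that a maximum packing of integral feasible flows in an integral supply-demand network can be found in polynomial time. An integral flow to be split into $k$ flows is divided by $k$ and rounded once. The rounding error is then decomposed into cycles, each carrying the largest remaining edge value instead of the customary smallest. The partial sums of these cycles, added to the rounded flow, give the packing. With integer division counted as one operation, the running time is independent of the numerical data, including the time to find the optimum value. Covering problems are solved in the same way, and totally unimodular systems in ordinary polynomial time.

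## 1. Introduction

Let $G=(V,E,a,c)$ be an integral supply-demand network: a directed graph with an integer net supply $a_v$ at each vertex and an integer capacity $c_e\ge 0$ on each edge. Let $N$ be its incidence matrix, so that $(Nx)_v$ is the net amount that $x$ sends out of $v$. A *feasible flow* in $G$ is a solution of

$$Nx=a,\qquad 0\le x\le c,$$

and a *circulation* is a solution, of arbitrary signs, of $Nd=0$. We write $kG$ for $(V,E,ka,kc)$ and $w(E)$ for the sum of the components of a vector $w$.

Let $A$ be the matrix whose rows are the integral feasible flows in $G$. A nonnegative integral vector $(w_e:e\in E)$ gives rise to two problems:

Packing problem $P(A,w)$

$$\max\ \{\mathbf 1\cdot y:\ yA\le w,\ y\ge 0 \text{ integral}\}$$

Covering problem $C(A,w)$

$$\min\ \{\mathbf 1\cdot y:\ yA\ge w,\ y\ge 0 \text{ integral}\}.$$

The input is $G$ and $w$. A solution is reported by listing the flows it uses, with their multiplicities. We assume $a\ne0$, since otherwise the zero flow makes $P(A,w)$ unbounded. Time is the number of additions, subtractions, multiplications, comparisons and integer divisions; all numbers that occur will have polynomial length. As in [3], bounds are stated in terms of $|V|$. If parallel edges are present, read $|V|+|E|$.

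Fulkerson and Weinberger [6] showed that an integral feasible flow $x$ in $kG$ is a sum of $k$ integral feasible flows in $G$. Since $k$ may be exponentially large, this does not by itself give a fast algorithm. Answering a question of Weinberger [14], Bixby, Marcotte and Trotter [3] proved that $P(A,w)$ can be solved in time polynomial in $|V|$. Their Algorithm DECOMP works after the capacities have been transformed away. It solves up to two flow problems per edge, the second of which is shown to be feasible by an interpolation argument. Their bound takes the optimum value as known; that value is found beforehand by binary search, whose length depends on $w$.

Several other proofs of the decomposition step are now available. Gijswijt and Regts [7] show by induction on faces that affinely independent summands suffice for any totally unimodular system. Onn [12] combines an algorithmic Carathéodory theorem with the decomposition theorem of Baum and Trotter [1]. Berggren [2] triangulates the flow polytopes of acyclic networks. The shortest argument known to us is the algorithmic form of "dicing and pulling" (see [9, Section 2.1]). One confines the flows to the unit box around $x/k$, finds an integral flow in the smallest face containing $x/k$, and subtracts as many copies as the box permits. One then checks that the rescaled remainder lies in a smaller face, and starts again with a new flow problem.

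The proof below keeps the unit box but needs no faces, no rescaled remainders and no sequence of flow problems. It rounds $x/k$ once and then writes down the decomposition explicitly, in formula (3). The verification rests on the observation that subtracting $t$ from a number in $(0,t]$ leaves a number in $(-t,0]$.

The resulting decomposition is one of those that dicing and pulling can produce; our contribution is the direct construction and its proof. Two other precedents should be named. Gonzalez and Sahni [8] decompose a weighted bipartite graph by repairing one matching along augmenting paths instead of recomputing it. Little, Tutte and Younger [10] express a nonnegative integral circulation with entries at most $t$ as a sum of $t$ circulations with entries $0$ and $1$. Neither result is used here.

Section 2 proves the theorem, with a new algorithm in the place of DECOMP. Section 3 treats minimal flows and totally unimodular systems. The matroid problems also discussed in [3] are not considered.

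## 2. Solution of $P(A,w)$ and $C(A,w)$

The only result we quote is the usual maximum-flow subroutine (Ford and Fulkerson [5], Edmonds and Karp [4]).

**(F)** *Given integral $b,\ell,u$, one can either find an integral solution of $Nx=b$, $\ell\le x\le u$, or determine that there is no real solution. This takes time polynomial in $|V|$, and the data are subjected only to additions, subtractions and comparisons.*

We begin with the optimum value. Call an integer $k\ge0$ *admissible* if the system

$$Nx=ka,\qquad 0\le x\le kc,\qquad x\le w \tag{1}$$

has a solution. This can be tested by (F), say in at most $M$ steps. Zero is admissible, and $w(E)+1$ is not, because $a\neq0$. Scaling $x$ down shows that the admissible integers form an interval $\{0,\dots,k^*\}$. A packing $y$ of value $k$ gives the solution $x=yA$ of (1), so no packing has value greater than $k^*$.

Binary search finds $k^*$, as in [3]. To remove the dependence on $w$ we use instead the parametric search of Megiddo [11], which runs as follows. Keep an admissible $L$ and an inadmissible $U$, initially $0$ and $w(E)+1$, and run the test with $k$ left as a symbol. Every number in this run has the form $\alpha+\beta k$, with known integers $\alpha,\beta$ that grow by at most one bit per step. For integral $k$, an inequality between two such numbers either does not depend on $k$ or is decided by whether $k\ge\theta$, where the integer $\theta$ is found by a division. If $L<\theta<U$, test $\theta$ and put it in place of $L$ or $U$, according as it is admissible or not. The inequality now has the same outcome for all integers in $[L,U)$, and the run continues with that outcome. At the end, all integers in $[L,U)$ share one run and hence one verdict. Thus $U-1$ is admissible along with $L$, and $k^*=U-1$. The search takes $O(M^2)$ steps.

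If $k^*=0$, the empty packing is optimal. Otherwise (F) gives an integral solution $x$ of (1) with $k=k^*$, and it remains to split $x$ into $k^*$ integral feasible flows in $G$.

We identify a cycle with the circulation $\gamma$ that is $+1$ on its forward edges, $-1$ on its backward edges and $0$ elsewhere. The cycle *conforms* to $d$ if $\gamma_f=\operatorname{sgn}d_f$ on each of its edges. If $d$ is a circulation and $d_e\ne0$, one graph search finds a conforming cycle through $e$. To see this, delete the edges on which $d$ is zero and reverse those on which it is negative. No flow leaves the set of vertices reachable from the head of $e$. Hence none enters, and the set contains the tail of $e$.

**Algorithm OVERSHOOT:**

*Input:* A positive integer $k$ and an integral feasible flow $x$ in $kG$.

*Output:* Integral feasible flows $z^0,\dots,z^q$ in $G$, with $q\le|E|$, and nonnegative integers $n_0,\dots,n_q$ such that $\sum n_j=k$ and $\sum n_jz^j=x$.

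- Step 0: Find an integral $z$ with $Nz=a$ and $\lfloor x/k\rfloor\le z\le\lceil x/k\rceil$. Set $d\leftarrow x-kz$ and $q\leftarrow0$.
- Step 1: While $d\ne0$, increase $q$ by one, choose an edge $e$ with $|d_e|$ largest and a cycle $\gamma^q$ through $e$ conforming to $d$, and set $t_q\leftarrow|d_e|$ and $d\leftarrow d-t_q\gamma^q$.
- Step 2: With $t_0=k$ and $t_{q+1}=0$, return $z^j=z+\gamma^1+\dots+\gamma^j$ and $n_j=t_j-t_{j+1}$ for $0\le j\le q$. □

The system in Step 0 has the real solution $x/k$, so (F) supplies $z$. Then $d$ is an integral circulation with all $|d_f|<k$, and it remains an integral circulation throughout Step 1. Iteration $i$ changes $d$ only on the edges $f$ of $\gamma^i$. There $0<|d_f|\le t_i$, and the change is

$$d_f\ \longmapsto\ -(t_i-|d_f|)\operatorname{sgn}d_f. \tag{2}$$

Three facts can be read from (2).

(a) The chosen component $d_e$ becomes zero, and zero components stay zero. So the algorithm stops with $q\le|E|$.

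(b) The largest $|d_f|$ never increases. So $k>t_1\ge\dots\ge t_q>0$.

(c) Whenever $d_f$ changes, it reverses sign or vanishes. So the nonzero terms of $\gamma^1_f,\gamma^2_f,\dots$ alternate in sign, beginning with $\operatorname{sgn}(x_f-kz_f)$.

By (c), $z^j_f$ is either $z_f$ or $z_f+\operatorname{sgn}(x_f/k-z_f)$. It is therefore the floor or the ceiling of $x_f/k$, and lies between $0$ and $c_f$. Since also $Nz^j=a$, each $z^j$ is an integral feasible flow in $G$. By (b), the $n_j$ are nonnegative integers, and their sum is $t_0=k$. Finally, since $d$ ends at zero, telescoping gives

$$\sum_{j=0}^q (t_j-t_{j+1})\,(z+\gamma^1+\dots+\gamma^j)\;=\;kz+\sum_{i=1}^q t_i\gamma^i\;=\;x. \tag{3}$$

The algorithm uses one call of (F) and at most $|E|$ graph searches. Applied to $k^*$ and the solution $x\le w$ of (1), it returns a packing of value $k^*$. We have proved the following

**Theorem:** *For an integral supply-demand network $G$ with $a\ne0$ and a nonnegative integral vector $w$, an optimum solution of $P(A,w)$ with at most $|E|+1$ nonzero components can be found in time polynomial in $|V|$.* □

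An example shows why the largest value is subtracted. Let two units be sent along three parallel edges of capacity one, and take $k=7$, $x=(5,6,3)$ and $z=(1,1,0)$, so that $d=(-2,-1,3)$. The ordinary cycle decomposition is $d=2(-1,0,1)+(0,-1,1)$, and adding both of its cycles to $z$ would overload the third edge. Step 1 may give instead $d=3(-1,0,1)+(1,-1,0)$, and then (3) reads

$$x=4(1,1,0)+2(0,1,1)+(1,0,1).$$

The Theorem also holds for $C(A,w)$, except that the algorithm may report that no cover exists. We may suppose $w\ne0$. Replace (1) by $Nx=ka$, $w\le x\le kc$. The value of any cover is admissible, zero is not, and scaling $x$ up shows that every integer above an admissible one is admissible. If a cover exists, there is one of value $w(E)$: for each $e$, take $w_e$ copies of a flow that uses $e$. So either $w(E)$ is inadmissible and there is no cover, or we may run the search with $L=0$ inadmissible and $U=w(E)$ admissible. It ends with $U$ the least admissible integer, and Algorithm OVERSHOOT turns a corresponding integral $x$ into a cover of value $U$.

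## 3. Further applications

For uncapacitated networks, [3] and [6] take the rows of $A$ to be the componentwise minimal integral feasible flows. To solve this packing problem, put $c=w$, which excludes no flow that a packing could use, and compute $k^*$ and $x$ as before. Before decomposing $x$, cancel directed cycles in its support until none remains. Each cancellation removes an edge from the support, so at most $|E|$ are needed. As $z^j\le\lceil x/k^*\rceil$, every $z^j$ then has acyclic support. It is therefore minimal, since a smaller feasible flow would differ from it by a nonzero nonnegative circulation. The Theorem thus holds in this setting too.

Now let $N$ be any totally unimodular matrix, with columns indexed by $E$. Such a matrix satisfies (F) in a weaker form: for integral data, a nonempty polytope $\{x:Nx=b,\ \ell\le x\le u\}$ has integral vertices, and linear programming finds one in time polynomial in the input length (see [13]). This provides $z$ in Step 0. In Step 1, take in place of a cycle an integral vector $\gamma$ with

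$$N\gamma=0,\qquad \gamma_e=\operatorname{sgn}d_e,\qquad \gamma_f \text{ between } 0 \text{ and } \operatorname{sgn}d_f\quad(f\in E).$$

One exists because $d/|d_e|$ is a real solution. Statements (a)–(c) and formula (3) are unchanged. With binary search for the optimum value, this solves in polynomial time the packing and covering problems for the integral solutions of $Nz=a$, $0\le z\le c$, where $a\neq0$ and $c$ are integral.

To pack minimal integral solutions of $Nz=a$, $z\ge0$, put $c=w$ and choose a vertex $x$ of (1), with $k=k^*$, that minimizes $x(E)$. No nonzero $g\ge0$ with $Ng=0$ has its support inside that of $x$, for otherwise $x-\varepsilon g$ would be a better solution. So the $z^j$ are again minimal.

Finally, $\gamma^i$ is nonzero on the edge chosen in iteration $i$, where all later $\gamma^j$ vanish. Hence the $\gamma^i$ are linearly independent and the $z^j$ are affinely independent. For the polytopes $\{z:Nz=a,\ 0\le z\le c\}$ above, this recovers the integer Carathéodory property proved by Gijswijt and Regts [7]. For a connected network, it lowers the number of flows in the Theorem to at most $|E|-|V|+2$.
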